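# Polynomial-Time Metropolis Sampling From Quantile-Type Estimating Functions in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

When an estimating equation is too irregular to solve, one can instead sample from a density built from the estimating function. Existing running-time bounds require this density to be uniformly close to normal, which restricts the number $p$ of parameters to a small power of the sample size $n$. We remove this requirement for quantile-type estimating functions, whose densities are discontinuous and not log-concave. We assume nondegenerate sub-Gaussian covariates, a smooth response density, a well-conditioned Jacobian, a fixed or sample-Gram weight matrix, and an independent consistent pilot estimate. For $(\log n)^4\le p\le n/(\log n)^{100}$, random walk Metropolis then needs, up to logarithmic factors, $p^3$ evaluations for a tempered burn-in and $p^2$ for each further effective draw. In the same range, every linear contrast of a draw is asymptotically normal. When the weight standardizes the estimating function, the covariance of a draw estimates the sandwich matrix in operator norm.

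KEY WORDS: Instrumental variables; Median regression; Mixing time; Poincaré inequality; Quasi-posterior; Simulated annealing.

## 1. INTRODUCTION

Suppose that a $p\times1$ parameter $\theta_0$ is identified by an estimating function $S(\theta)$ computed from $n$ observations, and that $\Lambda^{-1}$ approximates the covariance matrix of $S(\theta_0)$. When $S$ has jumps, its roots can be hard to compute, and their variance involves unknown densities. The resampling method of Parzen, Wei, and Ying (1994) avoids the densities but solves a new equation for each replicate. Chernozhukov and Hong (2003) and Tian, Liu, and Wei (2007) avoided both tasks by running a Metropolis chain on

$$\pi(\theta)\propto\exp\{-\tfrac12S(\theta)'\Lambda S(\theta)\}\,I(\theta\in\Omega),\tag{1}$$

where $\Omega$ is, in the latter article, a neighborhood of a preliminary estimate. For fixed $p$, they showed that $\pi$ reproduces the sampling variation of the root.

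The appeal of this method rests on the premise that sampling from (1) stays easy when $p$ is large. Belloni and Chernozhukov (2009) proved this when $\log\pi$ is uniformly close to a quadratic. For estimating functions built from indicators, the usual bound on that approximation covers $p$ up to about $n^{1/5}$. Yet $\theta_0$ can be estimated with $p$ nearly as large as $n$. In between, the chain must cross a large number of discontinuities, and it is not evident that it can.

In this article we show that it can. Under the conditions of Section 2, which include an independent pilot estimate, the Metropolis sampler with a tempered burn-in runs in polynomial time for $(\log n)^4\le p\le n/(\log n)^{100}$. It also recovers the sandwich matrix in this range when $\Lambda$ standardizes $S$. The upper limit is optimal apart from the logarithm, because for $p>n$ the function $S$ is constant along some direction. The proof does not approximate $\pi$ by a normal law. It approximates $\pi$ by a mixture of log-concave laws on polyhedra and shows that the mixing variables account for little of the variance of any function.

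Section 3 gives three examples. Related work is discussed in Sections 4 and 5, and the formal theorem is stated and proved in the Appendix.

## 2. INFERENCES FOR $\theta_0$ VIA A TEMPERED METROPOLIS ALGORITHM

Let $(Y_i,V_i,W_i)$, $i=1,\ldots,n$, be independent copies of $(Y,V,W)$, with $V,W\in\mathbb R^p$. Their law may depend on $n$. For a known function $b$ and a constant $\tau$, consider

$$S(\theta)=n^{-1/2}\sum_{i=1}^nW_i\{b(\theta'V_i)I(Y_i\ge\theta'V_i)-\tau\}.\tag{2}$$

Write $L=\log n$, and let $|\cdot|$ and $\|\cdot\|$ be the Euclidean and operator norms. We assume the following for a fixed $\kappa$.

**C1.** For all unit vectors $e$, $E\exp\{(e'V/\kappa)^2\}\le2$ and $E\exp\{(e'W/\kappa)^2\}\le2$. Also $\Pr(|V|^2<p/\kappa)=o(1/n)$.

**C2.** The conditional density of $Y$ given $(V,W)$ and its first two derivatives are bounded by $\kappa$. So are $\tau$, $b$, and the first three derivatives of $b$.

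**C3.** $ES(\theta_0)=0$, and the Jacobian $A$ of $n^{-1/2}ES(\theta)$ at $\theta_0$ has singular values at least $1/\kappa$.

**C4.** Either $\Lambda$ is nonrandom and symmetric with eigenvalues in $[1/\kappa,\kappa]$, or $\Lambda^{-1}$ is a fixed positive multiple of $n^{-1}\sum W_iW_i'$ and $EWW'\succeq I_p/\kappa$.

**C5.** A pilot $\theta^\dagger$, independent of the data, satisfies $\Pr(|\theta^\dagger-\theta_0|\le r_n)\to1$, and $\Omega=\{|\theta-\theta^\dagger|\le c_n\}$. Here $r_n\ge(p/n)^{1/2}$, $r_n/c_n\to0$, and $c_n\to0$.

**C6.** $L^4\le p\le nL^{-100}$.

The pilot may converge arbitrarily slowly. The function $S$ need not be monotone or a gradient.

To describe the sampler, put $\lambda_0=0$ and $\lambda_j=\min\{1,n^{-1}(1+1/p)^{j-1}\}$, stopping when $\lambda_j=1$. Define

$$\pi_j(\theta)\propto\exp\Big\{-\frac{\lambda_j}2S(\theta)'\Lambda S(\theta)-\frac{(1-\lambda_j)p}{2r_n^2}|\theta-\theta^\dagger|^2\Big\}I(\theta\in\Omega),\qquad \rho_j^{-2}=\frac{\lambda_jn}p+\frac{1-\lambda_j}{r_n^2}.$$

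Start from the truncated normal law $\pi_0$. At stage $j\ge1$, take $\lceil p^2L^{10}\rceil$ Metropolis steps with target $\pi_j$ and proposal $\mathrm N(\theta,\rho_j^2p^{-3}L^{-8}I_p)$. The last target is $\pi$. The whole burn-in uses $O(p^3L^{11})$ evaluations of $S$, with no smoothing and no derivatives.

Theorem A.1 shows that the final state has law $\pi$, up to an error smaller than every power of $1/n$. If the last chain is continued for $N$ steps, the average of any function bounded by 1 has mean squared error $O(p^2L^8/N)$, plus an error of the same kind.

Let $\bar\theta$ be the mean of $\pi$. The theorem also gives

$$\|n\operatorname{cov}_\pi(\theta)-(A'\Lambda A)^{-1}\|=o_p(1).$$

Thus, when $\Lambda^{-1}$ consistently estimates $\operatorname{cov}S(\theta_0)$, the sampler supplies sandwich standard errors for all contrasts at once. The resulting Wald intervals around $\bar\theta$ have asymptotically correct coverage on average over the $p$ coefficients.

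## 3. EXAMPLES

In each example, C1 holds if $V$ and $W$ each consist of an intercept and independent standardized sub-Gaussian variables. It is preserved by well-conditioned linear transformations.

The first example is median regression with a smooth error density that may depend on the covariates. Take $W=V$, $b=1$, $\tau=1/2$, and $\Lambda^{-1}=(4n)^{-1}\sum V_iV_i'$. Then (1) is the target used by Tian et al. (2007) for uncensored data. It is constant on each cell of an arrangement of $n$ hyperplanes. If the error density at zero is bounded below, then C3 holds, and a least absolute deviations fit to a held-out fraction $1/L$ of the sample provides the pilot (Pan and Zhou 2021).

The second example is instrumental variable quantile regression (Chernozhukov and Hansen 2005), in which $\Pr(Y\ge\theta_0'V\mid W)=\tau$. Take $b=1$ and $\Lambda^{-1}=\tau(1-\tau)n^{-1}\sum W_iW_i'$. Here $A$ need not be symmetric, and $S$ generally comes from no convex criterion. Condition C3 requires strong instruments, and the pilot remains an assumption.

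The third example is the censored median regression of Ying, Jung, and Wei (1995), with a known censoring survival function $G_C$. Suppose that $G_C$ is bounded away from zero and has three bounded derivatives. Take $W=V$, $b=1/G_C$, $\tau=1/2$, and a nonrandom $\Lambda$. Condition C2 holds if the failure time has a conditional density that is bounded together with two derivatives.

## 4. EVALUATING THE PROCEDURE AGAINST EXISTING BOUNDS

Belloni and Chernozhukov (2009) obtained $O_p(p^2)$ steps after burn-in. Their bound grows exponentially with the uniform error in the quadratic approximation to $\log\pi$. For (2), the standard bound on the linearization error of $S$ is $(p^3/n)^{1/4}$, up to logarithms. Because $|S|$ is of order $p^{1/2}$ under $\pi$, this gives $(p^5/n)^{1/4}$ for $\log\pi$. Theorem A.1 retains their order $p^2$, up to logarithms, even when the latter quantity is nearly as large as $p$.

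Tang and Yang (2024) obtained the faster order $p^{1/3}$ for a Langevin sampler. Their method uses subgradients of the log density, which vanish almost everywhere in our first two examples. It also relies on a uniform normal approximation and restricts $p$ to a power of $n$ that depends on smoothness.

Outside the normal regime, Huang, Mohanty, Rajaraman, and Wu (2024) and Davies, Lee, Sandhu, and Shi (2026) proved sampling guarantees for spin glasses whose energies are Gaussian polynomials. We know of no earlier polynomial bound for the discontinuous target (1) with $p$ nearly linear in $n$.

## 5. REMARKS

The proof uses several known ideas.

- Combining annealing with weak Poincaré inequalities follows Huang et al. (2024).
- Auxiliary constraints go back to Edwards and Sokal (1988). Gaussian auxiliary fields were used to obtain log-concavity by Bauerschmidt and Bodineau (2019), and in a statistical problem by McDonald and Barron (2024).
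- The identity (A.8) is of the type introduced by Boudou, Caputo, Dai Pra, and Posta (2006).
- Lemma A.2 is related to the subadditivity inequalities studied by Carlen and Cordero-Erausquin (2009).
- Lemma A.4 is a cavity argument, and Lemma A.5 uses the regularization of Lasry and Lions (1986).
- Normality is deduced from a nearly sharp Poincaré inequality, as in Courtade, Fathi, and Pananjady (2019).

The main new steps are the local variance bound in Lemma A.2 and the positive expansion in Lemma A.3.

The result has limits. It is asymptotic, and the powers of $L$ are not tuning advice. It does not cover a weight matrix that varies with $\theta$, a Kaplan–Meier estimate inside $S$, or an untempered chain from an arbitrary start. Finally, we do not claim coverage for each individual coefficient, because with many parameters the bias of the center may concentrate on a few of them.

## APPENDIX: THEORETICAL JUSTIFICATION

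**Theorem A.1.** *Assume C1–C6. Let $P$ be the Metropolis kernel of the last stage and $\Sigma=(A'\Lambda A)^{-1}$. There are $c>0$ and a sequence $\varepsilon_n$, which is $o(n^{-k})$ for every $k$, such that (a) and (b) hold with probability tending to 1.*

*(a) Given the data and the pilot, the state after burn-in has law within $\varepsilon_n$ of $\pi$ in total variation.*

*(b) For all measurable $f$ with $|f|\le1$ and all integers $t\ge0$,*
$$\operatorname{var}_\pi(P^tf)\le\exp\{-ct/(p^2L^8)\}\operatorname{var}_\pi f+\varepsilon_n.$$

*Moreover, the following hold.*

*(c) $\|n\operatorname{cov}_\pi(\theta)-\Sigma\|=o_p(1)$. Uniformly over unit vectors $e$, the total variation distance between $\mathrm N(0,e'\Sigma e)$ and the law of $n^{1/2}e'(\theta-\bar\theta)$ under $\pi$ is $o_p(1)$.*

*(d) $|n^{1/2}(\bar\theta-\theta_0)+A^{-1}S(\theta_0)|=o_p(p^{1/2})$. If also $\|\Lambda^{-1}-\operatorname{cov}S(\theta_0)\|=o_p(1)$, then for every $t>0$,*
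$$p^{-1}\sum_{l=1}^p\Pr\{|\bar\theta_l-\theta_{0l}|\le t\operatorname{sd}_\pi(\theta_l)\}\to\Pr\{|\mathrm N(0,1)|\le t\}.$$

We condition on a pilot with $|\theta^\dagger-\theta_0|\le r_n$ and rescale $W$, $b$, and $\tau$ so that $|b|\le1$. A quantity is *negligible* if it is $o(n^{-k})$ for every $k$. All bounds are uniform over the stages. The positive constants $c,C$ may change from line to line, and dots denote derivatives in a scalar argument.

We use three standard facts.

1. If a density is proportional to $\exp(-U)$ on a convex set and $\nabla^2U\succ0$, then $\operatorname{var}f\le E\nabla f'(\nabla^2U)^{-1}\nabla f$ (Brascamp and Lieb 1976).
2. Marginals of log-concave functions are log-concave (Prékopa's theorem).
3. The entrywise product of two positive semidefinite matrices is positive semidefinite. Its norm is at most the norm of one factor times the largest diagonal entry of the other (Schur's bound).

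### A.1 Local Coordinates

For $(p/n)^{1/2}\le\rho\le4c_n$ and $0\le\beta\le1$, put

$$x=\frac{p^{1/2}(\theta-\theta_0)}\rho,\quad\gamma=\frac p{n\rho},\quad v_i=\frac{V_i}{p^{1/2}},\quad u_i=\frac{\beta\gamma W_i}{p^{1/2}},\quad s_i=\frac{Y_i-\theta_0'V_i}\rho,$$

and $b_i(s)=b(\theta_0'V_i+\rho s)$. By C6, $1/n\le\gamma\le L^{-50}$. Define

$$F(x)=\sum_iu_i\{b_i(v_i'x)I(s_i\ge v_i'x)-\tau\}=\beta(p/n)^{1/2}\rho^{-1}S(\theta).$$

At stage $j$ we take $\rho=\rho_j$ and $\beta^2=\lambda_jn\rho^2/p$. Then $\pi_j\propto\exp\{-\ell(x,F(x))\}$ on $\Omega$, where

$$\ell(x,y)=\tfrac12y'\Lambda y+\tfrac12(1-\beta^2)|x-x^\dagger|^2,\qquad(1-\beta^2)|x^\dagger|^2\le p.$$

We fix

$$\delta=L^{-12},\qquad M=\gamma L^3,\qquad\alpha=\gamma^2L^2,\qquad K=\lfloor p/L^2\rfloor,\qquad\Theta=L^2\delta^{1/2}/\gamma.$$

Note that $M\Theta=1/L$. For constants $C_1,C_2$ chosen later, let

$$B=\{x:|x|\le C_1p^{1/2}\},\qquad Z=\{z:|z|\le C_2p^{1/2},\ \max_i|u_i'z|\le M\}.$$

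Let $\Upsilon$ be a smooth distribution function with density supported in $[-1,1]$. Let $\chi$ be smooth, with $I_{[-1,1]}\le\chi\le I_{[-2,2]}$. Obtain $F_0$ from $F$ by replacing $I(s_i\ge s)$ with $\Upsilon\{(s_i-s)/\delta\}$, and set

$$r_i(s)=b_i(s)[I(s_i\ge s)-\Upsilon\{(s_i-s)/\delta\}],\qquad\chi_i(s)=\chi\{(s-s_i)/\delta\}.$$

Thus $|r_i|\le1$, and $\chi_i=1$ wherever $r_i\ne0$. With $\mathcal I=\{i:|s_i|\le2L\}$ and $\zeta(x)=\chi\{|x|/(C_1p^{1/2})\}$, define

$$Q=\zeta\{F_0-F_0(0)-\beta Ax\},\qquad R=\sum_{\mathcal I}u_ir_i(v_i'x),\qquad T=M\sum_{\mathcal I}\chi_i(v_i'x).$$

**Lemma A.1.** *There is a sequence $\eta\to0$ such that the following hold, outside the event $\{\min_i|V_i|^2<p/\kappa\}$ and an event of negligible probability.*

*(i) Over any $k$ indices, $\|\sum(V_iV_i'+W_iW_i')\|\le C(p+kL)$. Any $2K+1$ of the $v_i$ have a Gram matrix with eigenvalues in $[c,C]$.*

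*(ii) For all $x$ and $t\in\{2\delta,\delta^{1/2}\}$, at most $Cpt/\gamma$ indices satisfy $|v_i'x-s_i|\le t$. Also $|\mathcal I|\le CpL/\gamma$.*

*(iii) For all $x$ and all $z\in Z$, the norms of $\nabla Q$, $\nabla^2(z'Q)$, and $\nabla^2(\zeta T)$ are at most $\eta$.*

*(iv) $|S(\theta_0)|\le Cp^{1/2}$, and $\Lambda$ has eigenvalues in $[c,C]$.*

*Proof.* Part (iv) and the upper bounds in (i) follow from Bernstein's inequality, a net of the sphere, and a union over index sets.

For the lower bound in (i), center the $V_i$. This changes the relevant singular values by $O(K^{1/2})$. For a unit coefficient vector $t$, the off-diagonal part of $|\sum t_iV_i|^2$ is four times an average of inner products between sums over two disjoint sets. Given one sum, whose norm is $O(p^{1/2})$, such an inner product is sub-Gaussian with scale $O(p^{1/2})$. A union over $\exp(CKL)$ sets and net points bounds it by $C(pKL)^{1/2}=o(p)$. The diagonal part is at least $cp$.

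For (ii), $s_i$ has conditional density at most $\kappa\rho$. Slabs form a class of Vapnik–Chervonenkis dimension $O(p)$. By the relative deviation inequality for such classes, every count is at most twice its mean plus $CpL$, with probability $1-\exp(-p)$.

For (iii), let $x\in2B$ and truncate each $u_i'z$ to $[-M,M]$, which changes nothing on $Z$. Evaluate $\nabla F_0$, $\nabla^2(z'F_0)$, $p^{-1/2}\nabla T$, and $\nabla^2T$ on unit vectors. Each is a constant of size at most $M/(p\delta^2)$ times a sum of independent terms.

Each term is a subexponential function of $(V_i,W_i)$ times a bounded factor whose conditional second moment is $O(\delta\rho)$. Its $k$th absolute moment is therefore at most $C^kk!\,\delta\rho$ for $k\ge2$. The sums and their means have Lipschitz constants polynomial in $n$. Bernstein's inequality at level $pL^2$, on a net of size $\exp(CpL)$, bounds all deviations from the means by

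$$CM(p\delta^2)^{-1}pL(\delta/\gamma)^{1/2}=CL^{22}\gamma^{1/2}\le CL^{-3}.$$

To find the means, integrate first over $Y_i$. By C2, the conditional mean of $b_i(s)\Upsilon\{(s_i-s)/\delta\}$ has second derivative $O(\rho^2)$. The conditional mean of $\chi_i(s)$ has $k$th derivative $O(\delta\rho^{k+1})$ for $k=1,2$. The restriction to $\mathcal I$ matters only if $|v_i'x|>L$, which has negligible probability. Hence the first mean is $\beta A+O(\rho)$, and the other three are $O(\rho)$.

Finally, $T\le Cp\delta L^3$ by (ii), $|\nabla\zeta|\le Cp^{-1/2}$, and $\|\nabla^2\zeta\|\le C/p$. The product rule gives (iii). ∎

Let $\mathcal G$ be the event that Lemma A.1 holds at every stage, and for $\beta=1$ on a dyadic grid of $\rho$. Then $\Pr(\mathcal G)\to1$, and we work on $\mathcal G$.

Call $i\in\mathcal I$ *active* at $x$ if $|v_i'x-s_i|\le2\delta$. Uniformly in $x$,

$$\#\{\text{active}\}\le\frac{Cp\delta}\gamma=o(K/M),\qquad\Big\|\sum_{\text{active}}(v_iv_i'+\gamma^{-2}u_iu_i')\Big\|\le\frac{CL\delta}\gamma,\qquad|R|^2\le Cp\delta^2L=o(K).\tag{A.1}$$

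The last bound also holds for $|F-F_0|^2$. Using the dyadic grid, we obtain uniformly on $\Omega$

$$|S(\theta)-S(\theta_0)-n^{1/2}A(\theta-\theta_0)|=o(p^{1/2}+n^{1/2}|\theta-\theta_0|).\tag{A.2}$$

Put $\bar F=F_0(0)+\beta Ax+Q+R$, and let $\bar\pi\propto\exp\{-\ell(x,\bar F(x))\}$ on $\mathbb R^p$. On $B$ we have $\bar F=F_0+R$, and this equals $F$ if also $\max_i|v_i'x|\le L$.

On their domains, both $\ell(x,F)$ and $\ell(x,\bar F)$ lie between $c|x|^2-Cp$ and $C(|x|^2+p)$. For large $n$ these constants do not depend on $C_1$. We choose $C_1$ large enough that

$$\pi_j(B^c)+\bar\pi(B^c)\le\exp(-p).\tag{A.3}$$

By C5, $2B$ lies inside $\Omega$ for large $n$.

### A.2 A Variance Inequality for Sums of Narrow Functions

**Lemma A.2.** *Let $U$ have a Lipschitz gradient, with $cI_p\preceq\nabla^2U\preceq CI_p$. Let $\nu\propto\exp(-U)\prod_{i\in\mathcal A}I(v_i'x\in J_i)$, where $|\mathcal A|\le2K$ and the $J_i$ are intervals of positive length. If each $f_i$ is bounded and supported in $[s_i-2\delta,s_i+2\delta]$, then*

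$$\operatorname{var}_\nu\sum_{\mathcal I}f_i(v_i'x)\le C\Theta\sum_{\mathcal I}E_\nu f_i(v_i'x)^2.$$

*Proof.* We first show, without the support condition, that

$$\operatorname{var}\sum f_i\le C\Gamma\sum\operatorname{var}f_i,\qquad\Gamma=1+\Big\|\sum_{i:f_i\not\equiv0}v_iv_i'\Big\|.\tag{A.4}$$

By approximation we may take $U$ smooth and the $f_i$ smooth with compact support.

For $i\in\mathcal A$, let the $\tilde v_i$ be the dual basis of $\{v_j:j\in\mathcal A\}$. For $i\notin\mathcal A$, project $v_i$ onto the orthogonal complement of these vectors and rescale it so that $v_i'\tilde v_i=1$. In both cases $v_j'\tilde v_i=0$ for $j\in\mathcal A\setminus\{i\}$. By Lemma A.1(i), $|\tilde v_i|\le C$ and $|\sum t_i\tilde v_i|^2\le C\Gamma\sum t_i^2$.

Let $\exp(-h_i)$ be the density of $v_i'x$. Translation along $\tilde v_i$ preserves the other constraints, so

$$\dot h_i=E(\tilde v_i'\nabla U\mid v_i'x),\qquad\ddot h_i=E(\tilde v_i'\nabla^2U\tilde v_i\mid v_i'x)-\operatorname{var}(\tilde v_i'\nabla U\mid v_i'x).$$

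Prékopa's theorem gives $\ddot h_i\ge c$. Hence $\ddot h_i\le C$, and $y_i=\tilde v_i'\nabla U-\dot h_i(v_i'x)$ satisfies $E(y_i^2\mid v_i'x)\le C$.

Let $\psi_i$ solve $\dot\psi_i-\dot h_i\psi_i=f_i-Ef_i$, with $\psi_i\exp(-h_i)$ vanishing at both ends of the support of $v_i'x$. The field $X=\sum\psi_i(v_i'x)\tilde v_i$ is tangent to every face of the support of $\nu$. Because the faces are flat, two integrations by parts give

$$E(\operatorname{div}X-X'\nabla U)^2=E\operatorname{tr}\{(\nabla X)^2\}+EX'\nabla^2UX.\tag{A.5}$$

The one-dimensional version is $\operatorname{var}f_i=E(\dot\psi_i^2+\ddot h_i\psi_i^2)$. Moreover,

$$\sum(f_i-Ef_i)=(\operatorname{div}X-X'\nabla U)+\sum\psi_iy_i.$$

By Schur's bound,

$$\operatorname{tr}\{(\nabla X)^2\}\le\sum_{i,j}\dot\psi_i\dot\psi_j(\tilde v_i'\tilde v_j)(v_i'v_j)\le C\Gamma\sum\dot\psi_i^2.$$

So (A.5) is at most $C\Gamma\sum\operatorname{var}f_i$. The gradient of $\sum\psi_iy_i$ is $\sum(\dot\psi_iy_i-\psi_i\ddot h_i)v_i+\nabla^2UX$. The Brascamp–Lieb inequality gives the same bound for its variance, proving (A.4).

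Let $J_i^+=[s_i-\delta^{1/2},s_i+\delta^{1/2}]$. If each $f_i$ has mean zero and vanishes off $J_i^+$, then $\psi_i$ also vanishes off $J_i^+$. Every use of $\Gamma$ above was pointwise in $x$. In this case Lemma A.1 lets us replace $\Gamma$ by $CL\delta^{1/2}/\gamma\le C\Theta$.

Now take the $f_i$ of the lemma. The indices in $\mathcal A$ are covered by (A.4) with $\Gamma\le C$. For the others, put $\bar f_i=I_{J_i^+}Ef_i/\nu(v_i'x\in J_i^+)$. The preceding paragraph covers $f_i-\bar f_i$.

Since $\ddot h_i\le C$, the density stays above a constant multiple of its value at any given point for a distance $\delta^{1/2}/2$ on at least one side. Therefore

$$E\bar f_i^2\le Ef_i^2\,\frac{\nu(|v_i'x-s_i|\le2\delta)}{\nu(v_i'x\in J_i^+)}\le C\delta^{1/2}Ef_i^2.$$

Applying (A.4) to the $\bar f_i$, with $\Gamma\le CL^2/\gamma$, completes the proof. ∎

### A.3 A Mixture of Log-Concave Laws

Fix a constant $D>0$. We construct a substitute for $G_0=\exp(T-D|R|^2/2)$.

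For $\mathcal A\subset\mathcal I$ with $|\mathcal A|\le K$, let $g_{\mathcal A}$ be centered normal with covariances $\alpha I(i=j)-Du_i'u_j$. By Lemma A.1(i), this matrix has eigenvalues in $[\alpha/2,\alpha]$. These laws are consistent under taking subsets, although the corresponding matrix on all of $\mathcal I$ need not be positive. Define

$$\phi_i(s,g)=\exp\{M\chi_i(s)+gr_i(s)-\alpha r_i(s)^2/2\}-1,$$

$$G(x)=\sum_{|\mathcal A|\le K}E\prod_{i\in\mathcal A}\phi_i(v_i'x,g_i)I(|g_i|\le M/2).$$

Each factor lies in $[0,3M]$ and vanishes unless $i$ is active. Thus $1\le G\le\exp\{o(K)\}$.

**Lemma A.3.** *Suppose that $U$ has a Lipschitz gradient and $\nabla^2U=H_1+o(1)$ uniformly, where $H_1$ is constant with eigenvalues in $[c,C]$. For $z\in Z$, let $\mu\propto\exp(-U+z'R+T)G$. Then, uniformly in $z$ and Lipschitz $f$,*

$$\operatorname{var}_\mu f\le\{1+o(1)\}E_\mu\nabla f'H_1^{-1}\nabla f,\qquad\|\operatorname{cov}_\mu(x)-H_1^{-1}\|+\|\operatorname{cov}_\mu(R)\|=o(1).$$

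*Proof. Step 1: the mixture.* Write $\exp(z'R+T)=\prod_{\mathcal I}(1+\tilde\phi_i)$, where $\tilde\phi_i=\exp\{M\chi_i+(u_i'z)r_i\}-1\in[0,3M]$. Expand the product and keep the subsets of size at most $K$. By (A.1) and Markov's inequality, this multiplies it by $1-o(1)$ uniformly in $x$. It suffices to treat the resulting law, which we still call $\mu$.

Form two copies of $\mathcal I$, one for $G$ and one for this product, and call their elements *sites*. Give each site of the second copy an independent dummy variable $g\sim\mathrm N(0,\alpha)$.

The factor at site $j$ is nonnegative, has bounded variation, and has at most one jump. Splitting its upper level sets into intervals writes it, for almost every $s$, as

$$\int I(s\in J)\,m_{j,g}(dJ)\le3M.$$

For fixed data, the measures $m_{j,g}$ have bounded total mass.

A *mark* is a triple $a=(j,g,J)$, and $da$ denotes summation over $j$ and integration against $m_{j,g}(dJ)\,dg$. A *configuration* $\omega$ has at most one mark per site and at most $K$ marks in each copy. Its weight $w(\omega)$ is the normal density of its $g$ values times

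$$\int\exp(-U)\prod_{(j,g,J)\in\omega}I(v_j'x\in J)\,dx.$$

Other sets of marks have weight zero. Then $\mu$ is the mixture, with these weights, of laws $\nu_\omega$ of the form in Lemma A.2.

*Step 2: interactions between marks.* Fix $\omega$, and put

$$w_1(a)=w(\omega+a)/w(\omega),\qquad w_2(a,a^*)=w(\omega+a+a^*)/w(\omega).$$

For a bounded function $f(a)$ and a site $j$ that can be added, let $f_j(s,g)=\int f(j,g,J)I(s\in J)\,m_{j,g}(dJ)$. Draw $x$ from $\nu_\omega$, and independently draw $g_j$ from its normal law given the $g$ values in $\omega$. By the Cauchy–Schwarz inequality,

$$\sum_jEf_j(v_j'x,g_j)^2\le3M\int w_1f^2\,da.$$

Let $f_{jk}(s)$, $k\ge0$, be the coefficients of $f_j(s,\cdot)$ in the orthonormal Hermite basis for $g_j$. Then $\int w_1f\,da=E\sum_jf_{j0}$, and Lemma A.2 gives

$$\operatorname{var}_\omega\sum_jf_{j0}\le\frac CL\int w_1f^2\,da.\tag{A.6}$$

Let $\varrho_{jl}$ be the conditional correlation of $g_j$ and $g_l$. By Mehler's formula,

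$$\iint w_2f(a)f(a^*)\,da\,da^*=\sum_{k\ge0}E_\omega\sum_{(j,l)}\varrho_{jl}^kf_{jk}f_{lk},$$

where the inner sum is over pairs that can be added together. The excluded pairs form diagonal blocks: single sites, or a whole copy that has room for only one more mark. Hence the term $k=0$ is at most $E_\omega(\sum f_{j0})^2$.

Terms with $k\ge1$ involve only the first copy. Let $U_\omega$ have rows $u_i'$ for its occupied sites, and let $\Sigma_\omega$ be their covariance matrix. For $j\ne l$, the conditional covariance is

$$-Du_j'(I_p+DU_\omega'\Sigma_\omega^{-1}U_\omega)u_l,$$

and the middle matrix has eigenvalues in $[1,2]$. Thus $\varrho_{jl}=-\tilde u_j'\tilde u_l$ for vectors with $|\tilde u_j|\le1$. By (A.1), their Gram matrix over the sites active at any $x$ has norm at most $C\Theta$.

Schur's bound extends this to all entrywise powers, with or without their diagonals. The terms with $k\ge1$ therefore total at most $C\Theta\sum Ef_j^2$. Together with (A.6), this yields

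$$\iint\{w_2(a,a^*)-w_1(a)w_1(a^*)\}f(a)f(a^*)\,da\,da^*\le\frac CL\int w_1f^2\,da.\tag{A.7}$$

*Step 3: a spectral gap for configurations.* For a function $h(\omega)$, put $\partial_ah(\omega)=h(\omega+a)-h(\omega)$ and

$$\mathcal Lh=\int w_1\partial_ah\,da-\sum_{a\in\omega}\partial_ah(\omega-a).$$

The definition of $w_1$ gives $E\sum_{a\in\omega}f(\omega-a,a)=E\int w_1f(\omega,a)\,da$. It follows that $\mathcal L$ is bounded and self-adjoint, with $-Eh\mathcal Lh=\mathcal E(h):=E\int w_1(\partial_ah)^2da$. Expanding $(\mathcal Lh)^2$ and applying the same formula to each sum gives

$$E(\mathcal Lh)^2=\mathcal E(h)+E\iint w_2(\partial_a\partial_{a^*}h)^2-E\iint\{w_2-w_1(a)w_1(a^*)\}\,\partial_ah\,\partial_{a^*}h.\tag{A.8}$$

By (A.7), $E(\mathcal Lh)^2\ge\mathcal E(h)/2$, so $-\mathcal L$ has no spectrum in $(0,1/2)$. Its kernel consists of the constants, because deletions lead to the empty configuration. Hence $\operatorname{var}h\le2\mathcal E(h)$.

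Take $h(\omega)=E_\omega\varphi$ for a bounded function $\varphi(x)$. For every bounded $f(a)$,

$$\int w_1f\,\partial_ah\,da=\operatorname{cov}_\omega\Big(\varphi,\sum_jf_{j0}\Big).$$

Choosing $f(a)=\partial_ah$ and using (A.6) gives $\mathcal E(h)\le(C/L)E\operatorname{var}_\omega\varphi$. Therefore

$$\operatorname{var}_\mu\varphi\le(1+C/L)\,E\operatorname{var}_\omega\varphi,\tag{A.9}$$

and truncation extends this to square-integrable $\varphi$.

*Step 4: the conclusions.* The first claim, and the upper bound on $\operatorname{cov}_\mu(x)$, follow from (A.9) and the Brascamp–Lieb inequality. Lemma A.2 and (A.1) give $\operatorname{var}_\omega(e'R)\le C\Theta\gamma L\delta=o(1)$, which handles $R$.

For the lower bound on $\operatorname{cov}_\mu(x)$, let $d_0=H_1^{-1}e$. Let $d$ be its projection onto the orthogonal complement of the occupied directions. Integration by parts along $d$ gives $\operatorname{cov}_\omega(e'x,d'\nabla U)=e'd$ and $E_\omega(d'\nabla U)^2=E_\omega d'\nabla^2Ud$. Hence

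$$\operatorname{var}_\omega(e'x)\ge2e'd-E_\omega d'\nabla^2Ud\ge e'H_1^{-1}e-C|d-d_0|^2-o(1).$$

By Lemma A.1(i), $|d-d_0|^2\le C\sum_{\text{occupied}}(v_j'd_0)^2$. Site $j$ is occupied with probability at most $3M\mu(j\text{ is active})$. Thus $E|d-d_0|^2\le CML\delta/\gamma=o(1)$ by (A.1). ∎

### A.4 Deleting Observations

Let $B_0$ be the set of $x\in B$ at which $|v_i'x|\le L$ and $|u_i'y|\le\gamma L^2$, for all $i$ and all $y\in\{Q(x),R(x),\Lambda\bar F(x)\}$. In local coordinates, a proposal is $x+\sigma\xi$, with $\sigma=1/(pL^4)$ and $\xi\sim\mathrm N(0,I_p)$.

**Lemma A.4.** *On $\mathcal G$, outside an event of negligible probability, the following are negligible:*

*(i) $\pi_j(B_0^c)$ and $\bar\pi(B_0^c)$;*

*(ii) $\int_B|G/G_0-1|\,d\bar\pi$;*

*(iii) the probability that a proposal from $x\sim\pi_j$ has acceptance probability below $1/2$.*

*Proof.* Fix a set $\mathcal J$ of at most $\lceil L\rceil$ indices. A superscript $\circ$ marks a quantity computed without these observations, with $n$ unchanged.

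On $B$, deletion changes $F,\bar F,Q,R$ by $O(L\gamma)$ and changes $T$ by $O(LM)$. Also, by the Woodbury formula,

$$0\preceq\Lambda^\circ-\Lambda\preceq Cn^{-1}\sum_{\mathcal J}\Lambda^\circ W_iW_i'\Lambda^\circ.$$

Consequently the changes in $\ell(x,F)$, $\ell(x,\bar F)$, and $\log G_0$ total at most

$$\Delta(x)=\frac CL+C\sum_{i\in\mathcal J}\sum_y\Big\{\frac{\gamma|W_i'y|}{p^{1/2}}+\frac{(W_i'y)^2}n\Big\},\qquad y\in\{\Lambda^\circ F^\circ,\Lambda^\circ\bar F^\circ,R^\circ\}.$$

These vectors depend only on the retained observations and have norm $O(p^{1/2})$ on $\mathcal G$. Let $E^\circ$ integrate over the deleted observations, with the retained ones fixed at values compatible with $\mathcal G$. By C1 and C6, $E^\circ\exp\{2L\Delta(x)\}\le C$.

Suppose that on $\mathcal G$ we have $f\ge f^\circ\exp(-\Delta)$ and $0\le\tilde f\le f^\circ\exp(\Delta)\Xi$, where $f^\circ$ depends only on the retained observations. Write $\langle\cdot\rangle$ for the average over $B$ with weight $f^\circ$. Jensen's inequality bounds $\int_B\tilde f/\int_Bf$ by $\langle\Xi\exp\Delta\rangle\langle\exp\Delta\rangle$. Hölder's inequality then gives

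$$E^\circ\Big\{I_{\mathcal G}\int_B\tilde f\Big/\int_Bf\Big\}\le C\sup_{x\in B}\{E^\circ\Xi(x)^{L/(L-1)}\}^{1-1/L}.\tag{A.10}$$

We use (A.10) to show that each quantity in the lemma is controlled by one with negligible expectation. Markov's inequality then finishes the proof.

*(i)* Take $\mathcal J=\{i\}$. Note that $\Lambda u_i$ is $\Lambda^\circ u_i$ times a number in $(0,1]$. A violation at index $i$ therefore implies $|v_i'x|>L$ or $|u_i'y^\circ|>\gamma L^2/2$. This has $E^\circ$-probability at most $C\exp(-cL^2)$. Apply (A.10), sum over $i$, and use (A.3).

*(ii)* Let $\phi_i^c=\exp\{M\chi_i+\sqrt{-D}\,(\xi'u_i)r_i\}-1$, so that $G_0=E\prod_{\mathcal I}(1+\phi_i^c)$. For $|\mathcal A|\le K$,

$$E\prod_{\mathcal A}(1+\phi_i^c)=\exp\Big\{M\sum_{\mathcal A}\chi_i-\frac D2\Big|\sum_{\mathcal A}u_ir_i\Big|^2\Big\}=E\prod_{\mathcal A}(1+\phi_i).$$

By inclusion–exclusion, $E\prod_{\mathcal A}\phi_i^c=E\prod_{\mathcal A}\phi_i$.

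The terms with $|\mathcal A|>K$ in the expansion of $G_0$ have total modulus at most

$$\exp(-K)\,E\exp\Big\{C\sum_{\text{active}}(M+|\xi'u_i|)\Big\}=\exp\{-K+o(K)\}.$$

The equality uses Gaussian concentration: by (A.1), the sum has mean and squared Lipschitz constant $o(K)$.

Next, $|\phi_i|\le C\exp|g_i|$ and $\Pr(|g_{\mathcal A}|^2>KM^2)\le\exp(-cKL^4)$. Summed over at most $(n+1)^K$ sets, this region contributes at most $\exp(-K)$. Define

$$G^*=\sum_{|\mathcal A|\le K}E\Big\{I(|g_{\mathcal A}|^2\le KM^2)\prod_{\mathcal A}|\phi_i|\Big\},$$

and let $G_i^*$ be the part of $G^*$ with $i\in\mathcal A$ and $|g_i|>M/2$. Since $G_0\ge\exp\{-o(K)\}$,

$$|G-G_0|\le\sum_iG_i^*+\exp(-K/2)G_0,\qquad G^*\le G+\sum_iG_i^*.\tag{A.11}$$

Delete observation $i$. Then $G^*\ge G^{*\circ}$. In a term of $G_i^*$, condition on the other $g$ values, whose norm is at most $K^{1/2}M$. The variable $g_i$ has conditional variance at most $\alpha=M^2/L^4$ and conditional mean $u_i'y$. Here $y$ does not involve observation $i$, and $|y|\le C\gamma K^{1/2}M/\alpha\le Cp^{1/2}$.

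Thus $G_i^*\le G^{*\circ}\Xi$, where $\Xi$ is bounded by an average of the quantities

$$C\exp(|u_i'y|)\{I(|u_i'y|>M/4)+\exp(-cL^4)\},$$

with weights not involving observation $i$. Since $u_i'y$ is sub-Gaussian with scale $O(\gamma)$, $E^\circ\Xi^2$ is negligible.

Apply (A.10) with $f=\exp\{-\ell(x,\bar F)\}G^*/G_0$. It shows that $\int_B\sum_iG_i^*/G_0\,d\bar\pi$ is a negligible fraction of $\int_BG^*/G_0\,d\bar\pi$. By (A.11), the latter integral is then at most 2, and (ii) follows.

*(iii)* Fix $\xi$ with $|\xi|\le2p^{1/2}$, and let $N$ count the indicators in $F$ that the proposal changes. Take $k=\lceil L\rceil$. For fixed $x$, any $k$ given indicators all change with probability at most $(C\rho\sigma)^k$. Since $(\rho\sigma)^{-1/L}\le C$, (A.10) gives

$$E\Big\{I_{\mathcal G}\int_B\binom Nk\,d\pi_j\Big\}\le\binom nk(C\rho\sigma)^k.$$

Now $n\rho\sigma=1/(ML)$ and $1/M\ge2k$. So the event $\{x\in B,\ N>1/M\}$ has expected probability at most $(C/L)^k$, which is negligible.

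Outside a negligible set, we also have $x\in B_0$ and $\max_i|v_i'\xi|\le L$. The change in $F$ is then $\sum u_id_i$, with

$$\sum|d_i|\le N+Cn\rho\sigma L\le C/M.$$

Its norm is $O(L^{-3})$, and its inner product with $\Lambda F(x)$ is $O(\gamma L^2/M)=O(1/L)$. The penalty in $\ell$ changes by $O(p\sigma)$, and the proposal stays in $\Omega$. The acceptance probability is therefore $1-o(1)$. ∎

### A.5 A Poincaré Inequality for a Nearby Law

Put $H=\beta^2A'\Lambda A+(1-\beta^2)I_p$. Its eigenvalues lie in $[c,C]$.

**Lemma A.5.** *Fix a small $\epsilon>0$. With probability tending to 1, at every stage there is a law $q$, at negligible total variation distance from $\pi_j$, such that for Lipschitz $f$*

$$\operatorname{var}_qf\le(1+C\epsilon)E_q\nabla f'H^{-1}\nabla f,\qquad\operatorname{cov}_q(x)\succeq(1-C\epsilon)H^{-1}.\tag{A.12}$$

*Here $C$ does not depend on $\epsilon$. The first two moments of $q$ and $\pi_j$ also differ negligibly.*

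*Proof.* With $\Phi=(x,Q,R)\in\mathbb R^{3p}$, write $\ell(x,\bar F)=\Phi'\mathcal P\Phi/2-a_0'\Phi+\text{constant}$. The matrix $\mathcal P$ is bounded, and its first diagonal block is $H$. Choose $D=D(\epsilon)$ so large that

$$\mathcal C=\operatorname{diag}(H+\epsilon I_p,\,DI_p,\,DI_p)-\mathcal P\succeq(\epsilon/2)I_{3p}.$$

Given $x\sim\bar\pi$, draw $z=(z_1,z_2,z_3)$ from $\mathrm N(a_0+\mathcal C\Phi,\mathcal C)$. The joint density is proportional to

$$\exp\Big\{-\tfrac12(z-a_0)'\mathcal C^{-1}(z-a_0)+z'\Phi-\tfrac12x'(H+\epsilon I_p)x-\tfrac D2|Q|^2-\tfrac D2|R|^2\Big\}.\tag{A.13}$$

The conditional means of $z_2$ and $z_3$ are $DQ-\Lambda\bar F$ and $DR-\Lambda\bar F$. For large $C_2$, both variables therefore lie in $Z$ except with negligible probability, uniformly over $x\in B_0$.

We need a substitute for $|Q|^2/2$ with a small Hessian. Let $\mathcal X=\{x:Q(x)\in Z\}$, which contains 0, and put

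$$d(x)=\sup_y\{\operatorname{dist}(y,\mathcal X)^2-2|x-y|^2\}.$$

Then $\operatorname{dist}(x,\mathcal X)^2\le d(x)\le2\operatorname{dist}(x,\mathcal X)^2$. The function $d+2|x|^2$ is convex. The function $d-2|x|^2$ is concave, because it is the supremum over $y$ of the jointly concave function $\operatorname{dist}(y,\mathcal X)^2-|y|^2-|y-2x|^2$. Hence $\nabla d$ is 4-Lipschitz. Define

$$\Psi=\tfrac12|Q|^2-\tfrac12\operatorname{dist}(Q,Z)^2+\eta^2d.$$

The gradient of the first two terms is $(\nabla Q)'\operatorname{proj}_Z(Q)$, so $\|\nabla^2\Psi\|=O(\eta)$ by Lemma A.1(iii). Since $Q$ is $\eta$-Lipschitz, $\Psi\ge|Q|^2/2$, with equality on $\mathcal X\supset B_0$.

Modify (A.13) in three ways:

- restrict $z_2$ and $z_3$ to $Z$;
- replace $|Q|^2/2$ by $\Psi$;
- replace $\exp(-D|R|^2/2)$ by $G\exp(T-2\zeta T)$.

Let $q$ be the resulting law of $x$. Then

$$q\propto\bar\pi\times\Big[\Pr(z_2,z_3\in Z\mid x)\exp\{-D(\Psi-|Q|^2/2)\}\Big]\times\exp\{2(1-\zeta)T\}\frac G{G_0}.$$

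The bracket is at most 1, and it is negligibly close to 1 on $B_0$. The last factor equals $G/G_0$ on $B$ and is at most $\exp\{o(p)\}$ everywhere. By (A.3) and Lemma A.4, $q$ is negligibly close to $\bar\pi$.

Since $F=\bar F$ on $B_0$, $\bar\pi$ is negligibly close to $\pi_j$. The quadratic bounds preceding (A.3) give the claim about moments.

Given $z$, the law of $x$ has the form in Lemma A.3, with $z_3$ in place of $z$ and

$$U=\tfrac12x'(H+\epsilon I_p)x-z_1'x-z_2'Q+D\Psi+2\zeta T.$$

Here $\nabla^2U=H+\epsilon I_p+o(1)$. That lemma and $\|\nabla Q\|\le\eta$ give

$$\operatorname{cov}(\Phi\mid z)=\operatorname{diag}\{(H+\epsilon I_p)^{-1},0,0\}+o(1).$$

The first diagonal block of $\mathcal C$ is $\epsilon I_p$. Hence $\|\mathcal C^{1/2}\operatorname{cov}(\Phi\mid z)\mathcal C^{1/2}\|\le C\epsilon$.

The marginal law of $z$ lives on a convex set. Its negative log density has Hessian $\mathcal C^{-1}-\operatorname{cov}(\Phi\mid z)\succeq\mathcal C^{-1}/2$. Since $\nabla_zE(f\mid z)=\operatorname{cov}(\Phi,f\mid z)$, the Brascamp–Lieb and Cauchy–Schwarz inequalities give

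$$\operatorname{var}E(f\mid z)\le C\epsilon\,E\operatorname{var}(f\mid z).$$

The law of total variance and Lemma A.3 now give both parts of (A.12). ∎

### A.6 Proof of Theorem A.1

*Part (b).* We prove it at every stage, writing $P_j$ for the kernel. Fix $\epsilon$ in Lemma A.5. Extend $f$ by zero outside $\Omega$, and put

$$f_\sigma(x)=Ef(x+\sigma\xi),\qquad\mathcal V(x)=E\{f(x+\sigma\xi)-f(x)\}^2.$$

Then $(f-f_\sigma)^2\le\mathcal V$ and $|\nabla f_\sigma|^2\le\sigma^{-2}\mathcal V\le4\sigma^{-2}$. Apply (A.12) to $f_\sigma$, transfer from $q$ to $\pi_j$, and use Lemma A.4(iii). This gives

$$\operatorname{var}_{\pi_j}f\le C\sigma^{-2}E_{\pi_j}\{f(f-P_jf)\}+\varepsilon_n.$$

The operator $P_j$ is positive semidefinite, because both $\min\{\pi_j(x),\pi_j(y)\}$ and the normal proposal density are positive semidefinite kernels. Therefore

$$\operatorname{var}(P_jf)\le\operatorname{var}f-E\{f(f-P_jf)\}\le(1-c\sigma^2)\operatorname{var}f+c\sigma^2\varepsilon_n.$$

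Since $|P_jf|\le1$, iteration proves (b).

*Part (a).* The radii $\rho_j$ are nonincreasing. By (A.3), the ball $|\theta-\theta_0|\le C_1\rho_{j-1}$ carries all but $\exp(-p)$ of both $\pi_{j-1}$ and $\pi_j$. By (A.2), their exponents differ on this ball by at most $C(\lambda_j-\lambda_{j-1})n\rho_{j-1}^2\le C$. Hence $\pi_{j-1}\le C\pi_j$ there, and for $|f|\le1$,

$$|E_{\pi_{j-1}}P_j^tf-E_{\pi_j}f|\le C\{\operatorname{var}_{\pi_j}(P_j^tf)\}^{1/2}+2\exp(-p).$$

This is negligible for $t=\lceil p^2L^{10}\rceil$. Markov kernels do not increase total variation distance, so summing over the $O(pL)$ stages proves (a), after enlarging $\varepsilon_n$.

*Part (c).* At the last stage, $x=n^{1/2}(\theta-\theta_0)$ and $H^{-1}=\Sigma$. The covariance claim follows from Lemma A.5, because $\epsilon$ is arbitrary.

Let $X=e'(x-E_qx)/(e'\Sigma e)^{1/2}$. By (A.12), the quadratic form

$$f\mapsto(1+C\epsilon)E_q\dot f(X)^2-\operatorname{var}_qf(X)$$

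is nonnegative, and its value at the identity function is $O(\epsilon)$. The Cauchy–Schwarz inequality for this form gives

$$|E_q\{\dot f(X)-Xf(X)\}|\le C\epsilon^{1/2}\sup|\dot f|.$$

For every Borel set $J$, Stein's equation $\dot f(t)-tf(t)=I_J(t)-\Pr\{\mathrm N(0,1)\in J\}$ has a bounded solution with $|\dot f|\le2$. Thus $X$ is within $C\epsilon^{1/2}$ of $\mathrm N(0,1)$ in total variation, uniformly in $e$. Transferring to $\pi$ proves (c).

*Part (d).* Put $\hat x=-A^{-1}S(\theta_0)$. By (A.2),

$$\ell(x,F)=\tfrac12(x-\hat x)'H(x-\hat x)+o(p)\quad\text{on }B.$$

For large $C_1$, the law $\mathrm N(\hat x,H^{-1})$ gives $B$ probability at least $1/2$. For fixed $t>0$, uniformly over unit vectors $e$, it follows that

$$\pi\{e'(x-\hat x)>tp^{1/2}\}\le\exp\{-ct^2p+o(p)\}+\exp(-p).$$

The support has diameter polynomial in $n$, so $|E_\pi x-\hat x|=o(p^{1/2})$. In particular, the fraction of coordinates at which the two vectors differ by more than any fixed amount tends to zero.

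Under the additional assumption, $\|\Sigma-\operatorname{cov}\hat x\|=o_p(1)$. Each coordinate of $\hat x$ is a normalized sum of independent centered variables, with bounded third moments and variance bounded below. The Berry–Esseen theorem and part (c) give the coverage statement. ∎
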